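\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{SteerMuon: Asymptotically Optimal Quantization of Muon Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed variants of Muon transmit a polar direction with about one bit per entry. We determine how much descent such a message can retain when the receiver has no prior information about the singular vectors. For a fixed number $b$ of bits per entry, as the larger matrix dimension grows, we give a formula for the best alignment $\ip GD$ subject to $\|D\|_\op\le1$. The formula covers every shape and every spectrum of $G$. A single code, SteerMuon, attains it in expectation for all spectra, to any fixed accuracy. The code uses shared randomness, exact arithmetic, and a dimension-independent number of singular value decompositions. For large square matrices, the optimal worst-case fraction of $\|G\|_\ast$ is $\sqrt{2b\ln2}$ up to $b=1/(8\ln2)$, and $1-\frac{\sqrt e}{2}16^{-b}$ beyond that rate. One bit per entry therefore retains $94.8\%$ of Muon's alignment and about $90\%$ of its guaranteed one-step decrease, and no one-bit code can guarantee more. The results are theoretical, and the constants in the running time are large.
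\end{abstract}

\section{Introduction}

Data-parallel training has to move an update for every weight matrix across a network. Muon \cite{jordan} derives its update from a gradient or momentum matrix $G$ by maximizing $\ip GD$ over the spectral unit ball. The maximizer is the polar factor, and the maximum is the nuclear norm $\|G\|_\ast$. A short message cannot describe the maximizer exactly. The fraction of $\|G\|_\ast$ that survives compression determines the progress that a step can guarantee.

SignMuon, proposed by Mishra et al.\ \cite{mishra}, transmits the entrywise signs of local polar factors and takes a majority vote. Its momentum theorem assumes that a fraction $\kappa>0$ survives. The authors bound the error of the polar solver and leave the loss from signing as a hypothesis. This hypothesis can fail: Smirnova and Kravatskiy \cite{smirnova} give a matrix whose signed polar factor is an ascent direction. These works leave open how much of the loss comes from the sign map and how much is forced by the length of the message.

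We answer this question for large matrices, when the receiver has no prior information about the singular vectors. At each fixed rate of $b$ bits per entry, the optimal alignment is an explicit function $\V_b(G)$ of the singular values (Theorem~\ref{thm:main}). Flat spectra are the worst case. For large square matrices at one bit per entry, the optimal worst-case fraction is
\[
\kappa=1-\sqrt e/32\approx0.948.
\]
The corresponding value for long vectors is $\sqrt3/2\approx0.866$. Moreover, $\kappa^2$ is the optimal fraction of Muon's guaranteed one-step decrease under spectral smoothness, even among updates with no norm constraint (Theorem~\ref{thm:minimax}).

A random-coding argument would require a search through exponentially many matrices. We reach the limit, to any fixed accuracy, with a number of singular value decompositions (SVDs) that does not depend on the dimension. The receiver runs a matrix diffusion whose polar factor, if left alone, is uniformly random. The sender spends its bits on steering the noise of that diffusion. The drift is the gradient of an explicit potential that nearly solves a Hamilton--Jacobi equation. This one equation yields both the guarantee for the code and the bound on all other codes.

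Section~\ref{sec:method} defines the code, and Section~\ref{sec:theory} states the results and a consequence for training. All proofs are in the appendices.

\section{Related work}

\paragraph{Compressed Muon.}
SignMuon \cite{mishra} and OLion \cite{olion} take signs after orthogonalization. Both analyses assume a form of alignment. Error feedback on the gradient gives convergent methods \cite{ef21,smirnova}, whose constants for the sign compressor depend on the dimension. Randomized rounding easily retains some constant fraction of $\|G\|_\ast$ with a large constant number of bits per entry. Our question is the exact fraction at each rate, and whether an efficient code attains it.

\paragraph{Optimal quantization.}
For vectors, the best relative squared error is $4^{-b}$. This classical sphere-covering value appears for gradient compression in \cite{safaryan,albasyoni}. Ordentlich and Polyanskiy \cite{op} treat optimal quantization for matrix products. Codes on Grassmann and Stiefel manifolds have been studied through the volumes of metric balls \cite{dai,pitaval}. We know of no earlier formula or efficient optimal code for alignment over the spectral ball with a general spectrum.

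\paragraph{Matrix integrals.}
Our limit is governed by $\log\E e^{\ip AQ}$ for a uniformly random isometry $Q$. For unitary $Q$ and scalar $A$, this is the Gross--Witten--Wadia model \cite{gw,wadia}; see \cite{hiai} for a rigorous treatment. The two regimes of our square-matrix formula are its two phases. Br\'ezin and Gross \cite{bg} solved the unitary model with general $A$ formally, by dropping lower-order terms from a differential equation. Our potential is the real rectangular analogue of their solution, and we do not claim its form as new. Rigorous work includes strong-coupling expansions \cite{novak} and variational limits for rectangular spherical integrals \cite{gh}. We prove the uniform estimate that we need directly.

\paragraph{Diffusions as codes.}
The receiver's process approximates Eldan's stochastic localization \cite{eldan}, and the steering approximates a F\"ollmer drift \cite{lehec}. Compressing data by transmitting the steps of a diffusion is an idea from generative modeling \cite{ho,theis}. We transmit each step with the Poisson sampler of Li and El~Gamal \cite{li}.

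\section{SteerMuon}
\label{sec:method}

Matrices are real and $m\times n$ with $m\ge n$; wide matrices are transposed. Put $d=mn$ and $\ip AB=\tr(A^\top B)$. An \emph{isometry} is a matrix with $Q^\top Q=I_n$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

\subsection{Codes and the spectral potential}

A \emph{$b$-bit code} has an encoder, which maps $G$ to $\lfloor bd\rfloor$ bits, and a decoder, which maps these bits to a matrix $D$. Both may use shared randomness independent of $G$. Once that randomness is fixed, the decoder has at most $2^{bd}$ possible outputs, called codewords. The code is \emph{feasible} if every codeword satisfies $\|D\|_\op\le1$. We write $B=bd\log2$ for the budget in nats.

Fix an integer $p>m$. Given an SVD $A=\sum_{i\le n}s_iu_iv_i^\top$, set $s_i=0$ for $n<i\le p$. Let $c>0$ be the unique solution of
\begin{equation}\label{eq:level}
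\sum_{i=1}^p\frac1{z_i}=2,\qquad z_i=\sqrt{s_i^2+c^2}.
\end{equation}
The \emph{spectral potential} is
\begin{equation}\label{eq:F}
F_p(A)=\sum_{i=1}^pz_i-\frac14\sum_{i,j=1}^p\log\frac{z_i+z_j}{p}-\frac{c^2}2-\frac{3p^2}8.
\end{equation}
Lemma~\ref{lem:potential} shows that its gradient is a softened polar factor:
\begin{equation}\label{eq:grad}
\nabla F_p(A)=\sum_{i=1}^ns_i\,g(z_i)\,u_iv_i^\top,\qquad
g(z)=\sum_{j=1}^p\frac1{2z_j(z+z_j)}.
\end{equation}
We state the results in terms of $\Phi=F_{m+1}$. The algorithm also uses a slightly larger $p$, which makes the gradient smoother. The \emph{rate} of $A$ is
\begin{equation}\label{eq:R}
R(A)=\ip A{\nabla\Phi(A)}-\Phi(A)
=\frac14\sum_{i,j=1}^p\log\frac{z_i+z_j}{p}+\frac{p^2}8-\frac{c^2}2,\qquad p=m+1.
\end{equation}
The second equality is proved in Lemma~\ref{lem:ray}.

\subsection{Steering the decoder}

Algorithm~\ref{alg:steer} is the main routine. The decoder sees only the matrices $\Xi_l$. Sending one sample of $N(\mu,I_d)$ takes about $\|\mu\|_\F^2/2$ nats (Lemma~\ref{lem:channel}), so the whole message has length close to
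\[
\K=\frac12\sum_{l<J}\|\mu_l\|_\F^2 .
\]
For $\|A\|_\op=O(m)$, we show that this length is at most about $R(A)$, while $\E\ip AD$ is close to $\ip A{\nabla\Phi(A)}$.

\begin{algorithm}[ht]
\caption{\textsc{Steer}$(A)$, with parameters $p$, step $h$, and step count $J$}
\label{alg:steer}
\begin{algorithmic}[1]
\STATE Both sides set $Y_0=0$.
\FOR{$l=0,\dots,J-1$}
\STATE The encoder computes $\mu_l=\sqrt h\,[\nabla F_p(Y_l+A)-\nabla F_p(Y_l)]$.
\STATE It sends a sample $\Xi_l\sim N(\mu_l,I_d)$ by Lemma~\ref{lem:channel}, with fresh shared randomness.
\STATE Both sides set $Y_{l+1}=Y_l+h\nabla F_p(Y_l)+\sqrt h\,\Xi_l$.
\ENDFOR
\STATE The decoder returns $D=\polar(Y_J)$.
\end{algorithmic}
\end{algorithm}

\subsection{Fixed-length messages for arbitrary spectra}

Algorithm~\ref{alg:code} sends a small fraction of the singular vectors directly and scales the rest of the matrix to fit the budget. Its internal accuracy $\delta_0\in(0,1/4)$ and the parameters of \textsc{Steer} are fixed in Appendix~\ref{app:main}. They do not depend on $G$.

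\begin{algorithm}[ht]
\caption{\textsc{SteerMuon}$(G)$}
\label{alg:code}
\begin{algorithmic}[1]
\STATE Set $\rho=\min\{1/2,\,b\delta_0^2/32\}$ and $k=\lfloor\rho n\rfloor$. Let $U,V$ hold the top $k$ left and right singular vectors of $G$. Let $G'$ be $G$ with these $k$ components removed.
\STATE Round the entries of $U,V$ to adjacent multiples of $\delta_0/\sqrt m$, independently and without bias. Send the results $\hat U,\hat V$, using $|a|+2$ bits for the integer $a$.
\STATE Let $\theta$ be the largest number in $(0,\,d/(\delta_0\|G\|_\ast)]$ with $R(\theta G')\le(1-\delta_0)B$.
\STATE Run \textsc{Steer}$(\theta G')$, with output $D'$.
\STATE The decoder forms $\hat U\hat V^\top+(I-\hat U\hat U^\top)D'(I-\hat V\hat V^\top)$ and clips its singular values at one. The result is $D$.
\STATE If $G=0$ or the message would exceed $\lfloor bd\rfloor$ bits, a leading flag bit tells the decoder to return $D=0$ instead. Shorter messages are padded.
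\end{algorithmic}
\end{algorithm}

\section{SteerMuon theory and communication}
\label{sec:theory}

\subsection{Optimal alignment for every spectrum}

For $G\ne0$, there is a unique $\theta>0$ with $R(\theta G)=B$ (Lemma~\ref{lem:ray}). With this $\theta$, define
\begin{equation}\label{eq:V}
\V_b(G)=\ip G{\nabla\Phi(\theta G)},\qquad \V_b(0)=0.
\end{equation}
This number depends only on $b$, the shape, and the singular values of $G$.

\begin{theorem}[Optimal alignment]\label{thm:main}
Fix $b>0$ and $\delta\in(0,1)$. There is $m_0(b,\delta)$ such that the following hold for all $m\ge m_0$ and $1\le n\le m$.
\begin{enumerate}
\item[(a)] Fix $G\ne0$ and any $b$-bit code. Let $O$ be a Haar orthogonal $m\times m$ matrix, independent of the shared randomness. With probability at least $1-2^{-\delta bd/4}$, every codeword $D$ satisfies
\[
\ip{OG}{D}\le\bigl(\V_b(G)+\delta\|G\|_\ast\bigr)\|D\|_\op .
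\]
\item[(b)] With suitable parameters, Algorithm~\ref{alg:code} is a feasible $b$-bit code such that
\[
\E\ip GD\ge\V_b(G)-\delta\|G\|_\ast\qquad\text{for every }G.
\]
In exact arithmetic, it uses $O_{b,\delta}(1)$ SVDs and solutions of monotone scalar equations. The expected number of further scalar operations and random draws is $O_{b,\delta}(mn^2)$.
\end{enumerate}
\end{theorem}

The code in part (a) may be designed for the spectrum of $G$. Part (b) shows that one code matches all such specialized codes. Part (a) also covers majority voting with any number of workers. The vote is a string of $d$ bits, so any post-processing of it that uses only shared randomness produces at most $2^d$ codewords.

\subsection{Worst-case alignment and one-step decrease}

Let $\kappa=\V_b(Q)/n$, where $Q$ is any isometry. Call $f$ \emph{$L_\ast$-smooth} if
\[
\|\nabla f(W)-\nabla f(W')\|_\ast\le L_\ast\|W-W'\|_\op .
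\]
An exact polar step of length $\|\nabla f(W)\|_\ast/L_\ast$ decreases such a function by at least $\|\nabla f(W)\|_\ast^2/(2L_\ast)$. In the next theorem, both sides know the scalars $L_\ast$ and $\|\nabla f(W)\|_\ast$.

\begin{theorem}[Worst-case constants]\label{thm:minimax}
Fix $b>0$ and $\delta\in(0,1)$. Parts (a) and (b) hold for all sufficiently large $m$ and all $n\le m$.
\begin{enumerate}
\item[(a)] There is a feasible $b$-bit code, with the cost in Theorem~\ref{thm:main}(b), such that $\E\ip GD\ge(\kappa-\delta)\|G\|_\ast$ for every $G$. If $\delta<\kappa$, $f$ is $L_\ast$-smooth, $G=\nabla f(W)$, and $\eta=(\kappa-\delta)\|G\|_\ast/L_\ast$, then
\[
f(W)-\E f(W-\eta D)\ge(\kappa-\delta)^2\,\frac{\|G\|_\ast^2}{2L_\ast}.
\]
\item[(b)] For every $b$-bit code, feasible or not, there is an $L_\ast$-smooth convex quadratic $f$ with $\|\nabla f(0)\|_\ast=1$ such that the output for $\nabla f(0)$ satisfies
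\[
f(0)-\E f(-D)\le\frac{\kappa^2+\delta}{2L_\ast}.
\]
\item[(c)] If $n/m\to0$, then $\kappa\to\sqrt{1-4^{-b}}$. If $m\to\infty$ and $n/m\to1$, then
\[
\kappa\to
\begin{cases}
\sqrt{2b\log2}, & b\le 1/(8\log2),\\[2pt]
1-\frac{\sqrt e}{2}\,16^{-b}, & b\ge 1/(8\log2).
\end{cases}
\]
\end{enumerate}
\end{theorem}

Equation~\eqref{eq:flat} gives $\kappa$ for every aspect ratio. For large square matrices, the guaranteed decrease is proportional to $b$ up to the critical rate $1/(8\log2)\approx0.18$. Additional bits have diminishing returns only above this rate. For comparison, the normalized sign direction of \cite{mishra} has unit Frobenius norm, so it retains at most a fraction $n^{-1/2}$ on an isometry.

Orthogonalizing before encoding is optimal in the worst case, but not for every spectrum. If $G$ has a fixed full-rank spectrum and independent Haar singular vectors, then $\E[G\mid\polar(G)]=\|G\|_\ast\polar(G)/n$. By Theorem~\ref{thm:main}(a), a feasible code that sees only $\polar(G)$ retains at most $\kappa+o(1)$ on average. In contrast, if $o(n)$ singular values carry almost all of the nuclear norm, the directly transmitted vectors in Algorithm~\ref{alg:code} already retain $1-O(\delta_0)$.

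\subsection{Convergence and collective cost}

Suppose worker $i\in\{1,\dots,M\}$ keeps a momentum $M^{(i)}_{t+1}=\beta M^{(i)}_t+(1-\beta)G^{(i)}_t$, with $M_0^{(i)}=0$ and $\beta\in[0,1)$. It encodes this momentum by Theorem~\ref{thm:minimax}(a), with fresh shared randomness. The workers AllGather the messages and set $W_{t+1}=W_t-\eta D_t$, where $D_t$ is the average of the $M$ decoded matrices.

\begin{corollary}[Stationarity without an alignment assumption]\label{cor:train}
Let $m$ be as in Theorem~\ref{thm:minimax}, with $\delta<\kappa$. Let $f$ be $L_\ast$-smooth with $\Delta=f(W_0)-\inf f<\infty$. Suppose that, given the past, each $G_t^{(i)}$ has mean $\nabla f(W_t)$ and Frobenius variance at most $\sigma^2$. Then
\[
\frac1T\sum_{t<T}\E\|\nabla f(W_t)\|_\ast\le\frac1{\kappa-\delta}
\left[\frac{\Delta}{\eta T}+\frac{L_\ast\eta}2
+\frac{2\beta}{1-\beta}\Bigl(\frac{\|\nabla f(W_0)\|_\ast}{T}+L_\ast\eta\Bigr)
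+2\sigma\sqrt{n(1-\beta)}\right].
\]
\end{corollary}

The choices $\eta=\eta_0T^{-3/4}$ and $\beta=1-T^{-1/2}$ give the order $T^{-1/4}$ that \cite{mishra} obtains conditionally. At $b=1$, the buffers and the AllGather traffic have the same size as in packed SignMuon. This bound does not improve with $M$. Alternatively, one worker can hold the mean momentum and use the code only to broadcast the update. With conditionally independent workers, the same proof then replaces $\sigma$ by $\sigma/\sqrt M$. Forming that mean is a separate communication cost.

\section{Conclusion}

At any fixed rate and in large dimension, the alignment that a quantized Muon update can retain is given by \eqref{eq:level}--\eqref{eq:V}. SteerMuon attains it to any fixed accuracy with a bounded number of SVDs. For square matrices at one bit per entry, the unavoidable worst-case loss is about five percent.

The limits concern one message whose singular vectors are unknown to the receiver. They do not bound schemes that predict the current matrix from earlier ones. The sampling routine has a dimension-independent cost per entry, but that cost is exponential in a power of $1/\delta$. We have not run experiments.

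\appendix

\section{The spectral potential}

\subsection{Derivatives and the Hamilton--Jacobi equation}

Equation \eqref{eq:level} gives $(p-n)/c\le2\le p/c$, so
\begin{equation}\label{eq:c}
(p-n)/2\le c\le p/2 .
\end{equation}

\begin{lemma}\label{lem:potential}
Let $p=m+\omega$ with $\omega\ge1$. The function $F=F_p$ is smooth, satisfies $F(0)=0$, and has gradient \eqref{eq:grad}. Moreover:
\begin{enumerate}
\item[(i)] $s_i/(s_i+p)\le\partial F/\partial s_i\le1$. Hence $\|\nabla F\|_\op\le1$, $0\le F(A)\le\|A\|_\ast$, and $\ip A{\nabla F(A)}\ge\|A\|_\ast-pn$.
\item[(ii)] $F$ is a symmetric concave function of $(s_1^2,\dots,s_n^2)$.
\item[(iii)] $\nabla F$ is $(1/\omega)$-Lipschitz in the Frobenius norm.
\item[(iv)] The residual $r=\tr\nabla^2F+\|\nabla F\|_\F^2-n$ satisfies $|r|\le2\omega n/m$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Pad $A$ with zero rows to a $p\times n$ matrix, and let $Z=(AA^\top+c^2I_p)^{1/2}$. Then \eqref{eq:level} reads $\tr Z^{-1}=2$, so $c$ is smooth in $A$ by the implicit function theorem. Up to a constant, the two sums in \eqref{eq:F} are $\tr Z$ and $\log\det(Z\otimes I+I\otimes Z)$. Thus $F$ is smooth. At $A=0$ we have $z_i=c=p/2$, which gives $F(0)=0$.

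\emph{First derivatives.} Regard $\lambda_i=s_i^2$ for $i\le p$ and $x=c^2$ as independent variables in \eqref{eq:F}. Put $w_i=1/(2z_i)$ and $w=\sum_iw_i$. Symmetrizing gives
\begin{equation}\label{eq:sym}
\sum_{i,j}\frac{w_i}{z_i+z_j}=\frac12\sum_{i,j}\frac{w_i+w_j}{z_i+z_j}=w^2 .
\end{equation}
The partial derivatives of \eqref{eq:F} are therefore
\[
\partial_{\lambda_i}=w_i\Bigl(1-\frac12\sum_j\frac1{z_i+z_j}\Bigr),\qquad
\partial_x=w-\frac{w^2}2-\frac12=-\frac{(1-w)^2}2 .
\]
Equation \eqref{eq:level} says that $w=1$. There both $\partial_x$ and its gradient vanish, so we may hold $c$ fixed when computing first and second $\lambda$-derivatives of $F$. When $w=1$,
\begin{equation}\label{eq:zg}
zg(z)=\sum_jw_j\Bigl(1-\frac{z_j}{z+z_j}\Bigr)=1-\frac12\sum_j\frac1{z+z_j}.
\end{equation}
Write $g_i=g(z_i)$. Then $\partial F/\partial\lambda_i=g_i/2$, which proves \eqref{eq:grad}. By \eqref{eq:sym}, $\sum_{i\le p}g_i=1$. Since the $w_j$ are probability weights with $\sum_jw_jz_j=p/2$, Jensen's inequality and $z_j\ge c$ give, for $z>0$,
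\begin{equation}\label{eq:gbounds}
\frac1{z+p/2}\le g(z)\le\frac1{z+c},\qquad 0\le-zg'(z)\le g(z).
\end{equation}
Together with $s_i\le z_i\le s_i+p/2$, this proves (i).

\emph{Second derivatives.} For $j\ne i$, we have $\partial g_i/\partial\lambda_j=w_iw_j/(z_i+z_j)^2\ge0$. The $g_i$ sum to one, so the symmetric matrix $\mathcal L=(-\partial g_i/\partial\lambda_j)_{i,j\le p}$ is a weighted graph Laplacian. In particular, $0\preceq\mathcal L\preceq2\diag(\mathcal L_{ii})$. This proves (ii). By \eqref{eq:gbounds},
\[
\lambda_i\mathcal L_{ii}\le-\lambda_iw_ig'(z_i)\le g_i/2 .
\]
Let $H=(\partial^2F/\partial s_i\partial s_j)_{i,j\le n}$, so $H_{ij}=g_i\mathbf 1_{i=j}-2s_is_j\mathcal L_{ij}$. It follows that
\[
-\diag(g_i)\preceq H\preceq\diag(g_i),\qquad 0\le H_{ii}\le g_i .
\]

By continuity, it suffices to prove (iii) and (iv) when $s_1,\dots,s_n$ are distinct and positive. Differentiate \eqref{eq:grad} in the singular bases, along diagonal, symmetric, skew-symmetric, and lower-block directions. This gives the standard list of eigenvalues of $\nabla^2F$: those of $H$, the numbers
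\begin{equation}\label{eq:eigs}
\frac{s_ig_i-s_jg_j}{s_i-s_j},\qquad\frac{s_ig_i+s_jg_j}{s_i+s_j}\qquad(i<j\le n),
\end{equation}
and each of $g_1,\dots,g_n$ with multiplicity $m-n$. The first quotient is a divided difference of $s\mapsto sg(\sqrt{s^2+c^2})$, whose derivative lies in $[0,g(c)]$ by \eqref{eq:gbounds}. The second is an average of $g_i$ and $g_j$. Thus every eigenvalue has modulus at most $g(c)\le1/(2c)\le1/\omega$, which proves (iii).

\emph{The equation.} Put $q(z)=(z^2-c^2)g(z)$. We claim that
\begin{equation}\label{eq:identity}
q(z)g(z)+\sum_{j=1}^p\frac{q(z)-q(z_j)}{z^2-z_j^2}=1
\end{equation}
for any positive numbers $z_j$ with $\sum_jw_j=1$. By continuity, assume they are distinct. The rational function $-q(z)g(-z)$ is even and tends to one at infinity. Its only possible poles are simple poles at $\pm z_j$, and its residue at $z_j$ is $q(z_j)/(2z_j)$. Hence
\[
-q(z)g(-z)=1+\sum_j\frac{q(z_j)}{z^2-z_j^2}.
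\]
The definition of $g$ gives $-g(-z)=g(z)+\sum_j(z^2-z_j^2)^{-1}$. Substituting proves \eqref{eq:identity}.

Now let $z\to z_i$ with $i\le n$. Each index $j>n$ contributes $g_i$, so
\[
\lambda_ig_i^2+\sum_{j\le n,\,j\ne i}\frac{\lambda_ig_i-\lambda_jg_j}{\lambda_i-\lambda_j}+(p-n)g_i+\frac{q'(z_i)}{2z_i}=1 .
\]
The two numbers in \eqref{eq:eigs} sum to $2(\lambda_ig_i-\lambda_jg_j)/(\lambda_i-\lambda_j)$. Summing the last display over $i\le n$ therefore gives
\[
r=\sum_{i\le n}\Bigl(H_{ii}-\frac{q'(z_i)}{2z_i}-\omega g_i\Bigr).
\]
Both $H_{ii}$ and $q'(z_i)/(2z_i)$ lie in $[0,g_i]$. Also, $g_1,\dots,g_n$ are the $n$ smallest of $p$ numbers that sum to one. Thus $|r|\le(\omega+1)n/p$, which proves (iv).
\end{proof}

\subsection{The potential along a ray}

\begin{lemma}\label{lem:ray}
Formula \eqref{eq:R} holds. For $G\ne0$ and $\theta>0$, the function $\phi(\theta)=\Phi(\theta G)$ satisfies $0<\theta^2\phi''(\theta)\le d$. The rate $R(\theta G)$ is continuous and strictly increasing from $0$ to $\infty$, and
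\begin{equation}\label{eq:dual}
\V_b(G)=\min_{\theta>0}\frac{B+\Phi(\theta G)}{\theta}.
\end{equation}
The minimum is attained where $R(\theta G)=B$. Also, $R(A)\le\|A\|_\ast$ and $\V_b(G)\le\|G\|_\ast$.
\end{lemma}

\begin{proof}
Take $p=m+1$ and $A=\theta G$. By \eqref{eq:zg} and $\sum_ig_i=1$,
\[
\theta\phi'(\theta)=\sum_{i\le p}(z_i^2-c^2)g_i=\sum_{i\le p}z_i-\frac{p^2}4-c^2 .
\]
Subtracting \eqref{eq:F} gives \eqref{eq:R}. The $x$-derivative of the last expression is $w-1=0$. Applying $\theta\,\mathrm d/\mathrm d\theta$ therefore gives $\theta\phi'+\theta^2\phi''=\sum_i\lambda_i/z_i=\sum_iz_i-2c^2$. Hence
\[
\theta\frac{\mathrm d}{\mathrm d\theta}R(\theta G)=\theta^2\phi''(\theta)=\frac{p^2}4-c^2 .
\]
This quantity is positive and increasing in $\theta$, so $R(\theta G)\to\infty$. By \eqref{eq:c}, it is at most $pn/2\le d$. The quotient in \eqref{eq:dual} has derivative $(R(\theta G)-B)/\theta^2$, and it equals $\phi'(\theta)$ where that derivative vanishes. The last two inequalities follow from Lemma~\ref{lem:potential}(i).
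\end{proof}

\section{Analysis of the steering routine}

Let $Q$ be a uniformly random isometry, and put $\Psi(A)=\log\E e^{\ip AQ}$. If all $\mu_l$ in Algorithm~\ref{alg:steer} are replaced by zero, then $Y_J$ has a density invariant under left rotations. Its polar factor is then uniform. The relative entropy of the steered chain with respect to this free chain is $\E\K$. The Gibbs variational inequality thus shows that the output of \textsc{Steer}$(A)$ satisfies
\begin{equation}\label{eq:gibbs}
\E\ip{A'}D-\E\K\le\Psi(A')\qquad\text{for every }A'.
\end{equation}
The next result shows that equality nearly holds at $A'=A$, and it evaluates $\Psi$.

\begin{proposition}\label{prop:value}
For $\Lambda\ge1$ and $\varepsilon>0$, there are $\tau\ge1$, $\gamma_0\in(0,1]$, and $m_1$ with the following property. Suppose $m\ge m_1$, $p=m+\omega$, $Jh=\tau m$, and
\[
\frac\omega m+\frac{\sqrt{hm}}\omega\le\gamma_0 .
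\]
Then, whenever $\|A\|_\op\le\Lambda m$,
\begin{align}
\E\ip AD-\E\K&\ge F_p(A)-\varepsilon d,\label{eq:lagrange}\\
|\Psi(A)-F_p(A)|&\le\varepsilon d.\label{eq:BG}
\end{align}
In particular, taking $\omega=1$ and $h$ small shows that \eqref{eq:BG} holds for $\Phi$ when $m$ is large.
\end{proposition}

\begin{proof}
Write $F=F_p$ and $t_\ast=\tau m$. The hypothesis implies $p\le2m$ and $h\le m$. In this proof, we index the chain by time and interpolate it:
\[
\mathrm dY_t=P_t\,\mathrm dt+\mathrm d\mathsf B_t,\qquad P_t=\nabla F(Y_{[t]}+A),\qquad Y_0=0 .
\]
Here $\mathsf B$ is a standard matrix Brownian motion and $[t]=h\lfloor t/h\rfloor$. On the grid, this process has the law of the steered chain. Put $Y=Y_{t_\ast}$ and $D=\polar(Y)$. We also allow $h=0$, meaning $[t]=t$; this case will not involve $\K$. The equation then has a unique strong solution by Lemma~\ref{lem:potential}(iii). In either case the drift is bounded, so $Y$ has a density and has full rank almost surely.

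\emph{Step 1: the gain in potential equals the cost.} For any fixed matrix $A'$, It\^o's formula and the definition of $r$ give
\begin{multline}\label{eq:ito}
\mathrm dF(Y_t+A')=\ip{\nabla F(Y_t+A')}{\mathrm d\mathsf B_t}\\
+\tfrac12\bigl(n+\|P_t\|_\F^2-\|P_t-\nabla F(Y_t+A')\|_\F^2+r(Y_t+A')\bigr)\,\mathrm dt .
\end{multline}
We have $\E\|Y_t-Y_{[t]}\|_\F^2\le h^2n+hd\le2hd$, and all gradients have Frobenius norm at most $\sqrt n$. By Lemma~\ref{lem:potential}(iii), replacing $Y_t$ by $Y_{[t]}$ in the last squared norm changes its expectation by at most $4\sqrt n\sqrt{2hd}/\omega\le C\gamma_0n$. Also, $|r|\le2\gamma_0n$. Taking $A'=A$, and then subtracting the case $A'=0$, we obtain
\begin{align}
\E F(Y+A)&=F(A)+\frac12\E\int_0^{t_\ast}(n+\|P_t\|_\F^2)\,\mathrm dt+O(\gamma_0\tau d),\label{eq:one}\\
\E[F(Y+A)-F(Y)]&=F(A)+\E\K+O(\gamma_0\tau d).\label{eq:two}
\end{align}
The implied constants are absolute.

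\emph{Step 2: most singular values of $Y$ are large.} Let $\bar P=t_\ast^{-1}\int_0^{t_\ast}P_t\,\mathrm dt$, so $Y=t_\ast\bar P+\mathsf B_{t_\ast}$. Since $F\le\|\cdot\|_\ast$,
\[
\E F(Y+A)\le t_\ast\E\|\bar P\|_\ast+\Lambda d+\sqrt\tau\,d .
\]
Combine this with \eqref{eq:one}, $F(A)\ge0$, and $\int_0^{t_\ast}\|P_t\|_\F^2\,\mathrm dt\ge t_\ast\|\bar P\|_\F^2$. The result is
\[
\E\sum_{i\le n}(1-s_i(\bar P))^2=\E\bigl[n+\|\bar P\|_\F^2-2\|\bar P\|_\ast\bigr]\le Cn(\Lambda\tau^{-1/2}+\gamma_0).
\]
The ordered vector of singular values is $1$-Lipschitz in the Frobenius norm, and $\E\|Y/t_\ast-\bar P\|_\F^2=n/\tau$. The same bound therefore holds for $Y/t_\ast$. Let $N$ be the number of singular values of $Y$ below $t_\ast/2$. Then
\[
\E N\le Cn(\Lambda\tau^{-1/2}+\gamma_0).
\]

\emph{Step 3: the potential is nearly linear around $Y$.} Let $\|A'\|_\op\le\Lambda m$, $a\in[0,1]$, and $P=\nabla F(Y+aA')$. Lemma~\ref{lem:potential}(i) gives
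\[
\ip YP\ge\|Y\|_\ast-pn-2\|A'\|_\ast\ge\|Y\|_\ast-4\Lambda d .
\]
In terms of an SVD of $Y$, this says $\sum_is_i(1-u_i^\top Pv_i)\le4\Lambda d$. Each factor $1-u_i^\top Pv_i$ lies in $[0,2]$, so
\[
\|P-D\|_\F^2=\sum_i\|Pv_i-u_i\|_2^2\le2\sum_i(1-u_i^\top Pv_i)\le4N+16\Lambda n/\tau .
\]
Integrating over $a$ yields
\begin{equation}\label{eq:linear}
|F(Y+A')-F(Y)-\ip{A'}D|\le\mathcal E:=\Lambda d\,\sqrt{4N/n+16\Lambda/\tau}.
\end{equation}
By Step 2, $\E\mathcal E\le C\Lambda d(\Lambda\tau^{-1/2}+\gamma_0)^{1/2}$. Choose $\tau$ large and then $\gamma_0$ small, so that $\E\mathcal E$, the error in \eqref{eq:two}, and $2\gamma_0\tau d$ are each at most $\varepsilon d/4$. Then \eqref{eq:two} and \eqref{eq:linear} prove \eqref{eq:lagrange}. With \eqref{eq:gibbs}, this also gives $\Psi(A)\ge F(A)-\varepsilon d$.

\emph{Step 4: the upper bound on $\Psi$.} Run the process with $A=0$ and $h=0$, and let $\|A'\|_\op\le\Lambda m$. Put $S_t=\nabla F(Y_t+A')-\nabla F(Y_t)$. By \eqref{eq:ito}, almost surely,
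\[
F(Y+A')-F(Y)\le F(A')+2\gamma_0\tau d+\int_0^{t_\ast}\ip{S_t}{\mathrm d\mathsf B_t}-\frac12\int_0^{t_\ast}\|S_t\|_\F^2\,\mathrm dt .
\]
Since $S_t$ is bounded, the exponential of the last two terms has mean one. Hence \eqref{eq:linear} gives
\[
\E\exp(\ip{A'}D-\mathcal E)\le\exp(F(A')+\varepsilon d/4).
\]
The law of $Y$ is now invariant under left rotations. Thus $D$ is uniform and independent of the singular values of $Y$, which determine $\mathcal E$. By Jensen's inequality, the left side is at least $\exp(\Psi(A')-\E\mathcal E)$. Therefore $\Psi(A')\le F(A')+\varepsilon d/2$.
\end{proof}

\section{Communication complexity}

\subsection{Sending a Gaussian sample}

The following lemma applies the sampler of \cite{li} to blocks of constant size.

\begin{lemma}\label{lem:channel}
Fix $\varepsilon>0$. For large $d$, there is a prefix-free code with shared randomness that, given any $\mu\in\R^d$, gives both sides the same exact sample of $N(\mu,I_d)$. Its length $\ell$ in nats satisfies
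\[
\E\bigl(\ell-\|\mu\|_2^2/2\bigr)_+\le\varepsilon d,
\]
and its expected running time is $O_\varepsilon(d+\|\mu\|_2^2)$.
\end{lemma}

\begin{proof}
Split the coordinates into blocks of size $k$, padding the last block with zeros. We treat the blocks independently. It suffices to obtain an expected excess of $C\sqrt k$ per block and then choose $k$ large. From now on, $\mu\in\R^k$.

Suppose first that $\|\mu\|_2^2\le16k$. The shared randomness consists of independent $\xi_1,\xi_2,\dots\sim N(0,(1+1/k)I_k)$. The encoder also draws the arrival times $t_1<t_2<\cdots$ of a unit-rate Poisson process. Let $\varrho$ be the density of $N(\mu,I_k)$ with respect to the law of $\xi_1$. Direct computation gives
\begin{equation}\label{eq:ratio}
\log\varrho(\xi)\le\tfrac12+\tfrac12\|\mu\|_2^2+\ip\mu{\xi-\mu},\qquad
\sup\varrho\le\varrho_{\max}:=e^{9k^2}.
\end{equation}
The encoder sends the index $I$ that minimizes $t_i/\varrho(\xi_i)$, and the sample is $\xi_I$.

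By the mapping theorem, the points $(t_i/\varrho(\xi_i),\xi_i)$ form a Poisson process with intensity $\mathrm dt\otimes N(\mu,I_k)$. So $\xi_I$ has the required law, and the minimum value $e$ is a standard exponential variable independent of $\xi_I$. Given $e$ and $\xi_I$, the other points $(t_i,\xi_i)$ form the original Poisson process restricted to $\{t>e\varrho(\xi)\}$. The expected number of them before time $t_I=e\varrho(\xi_I)$ is at most $t_I$. Therefore
\[
\E[I\mid\xi_I]\le1+\varrho(\xi_I).
\]
The search can stop once $t_i$ exceeds $\varrho_{\max}$ times the current minimum. By the same argument, it examines at most $\varrho_{\max}+2$ points in expectation.

Since $(\log y)_+\le y$, the last display gives $\E(\log I-\log(1+\varrho(\xi_I)))_+\le1$. With \eqref{eq:ratio}, we obtain
\[
\E\bigl(\log I-\|\mu\|_2^2/2\bigr)_+\le3+4\sqrt k .
\]
The Elias delta code sends $I$ in at most $\log I+2\log(1+\log I)+C$ nats, so the expected excess is at most $C\sqrt k$.

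If $\|\mu\|_2^2>16k$, the encoder first sends a nearest integer vector $a$. This takes $\sum_i(|a_i|+2)\le\sqrt k\|\mu\|_2+5k/2$ bits. It then applies the first case to $\mu-a$, and both sides add $a$. Since $\|\mu-a\|_2^2/2\le k/8$ and $\sqrt k\|\mu\|_2+21k/8\le\|\mu\|_2^2/2$, the same excess bound holds. One flag bit per block distinguishes the two cases.
\end{proof}

\subsection{Length and alignment of the steered message}

\begin{proposition}\label{prop:core}
Fix $\Lambda\ge1$ and $\varepsilon\in(0,1)$. For large $m$, Algorithm~\ref{alg:steer} has parameters with $J=O_{\Lambda,\varepsilon}(1)$ such that, whenever $\|A\|_\op\le\Lambda m$, its output $D$ and total length $\ell$ in nats satisfy
\[
\E\ip AD\ge\ip A{\nabla\Phi(A)}-\varepsilon d,\qquad
\Pr\bigl(\ell>R(A)+\varepsilon d\bigr)\le\varepsilon .
\]
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:value} with $2\Lambda$ and $\varepsilon_1=(\varepsilon/18)^2$. Take $\omega=\lfloor\gamma_0m/2\rfloor$, $J=\lceil64\tau/\gamma_0^4\rceil$, and $h=\tau m/J$. These satisfy its hypothesis for large $m$.

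Put $v=\E\ip AD$ and $\phi(t)=\Phi(tA)$. Inequality \eqref{eq:BG} holds for both $F_p$ and $\Phi$. Hence \eqref{eq:lagrange} and \eqref{eq:gibbs} give
\[
v-\E\K\ge\phi(1)-3\varepsilon_1d,\qquad
tv-\E\K\le\phi(t)+\varepsilon_1d\quad(0\le t\le2).
\]
Subtract these inequalities and take $t=1\pm\sqrt{\varepsilon_1}$. Since $\phi''\le4d$ on $[1/2,2]$ by Lemma~\ref{lem:ray}, we get $|v-\phi'(1)|\le6\sqrt{\varepsilon_1}\,d$. This proves the first claim. It also gives
\[
\E\K\le\phi'(1)-\phi(1)+9\sqrt{\varepsilon_1}\,d=R(A)+\varepsilon d/2 .
\]

The matrices $\Xi_l-\mu_l$ are independent standard Gaussians, and
\[
Y_{l+1}=Y_l+h\nabla F_p(Y_l+A)+\sqrt h\,(\Xi_l-\mu_l).
\]
By Lemma~\ref{lem:potential}(iii), each $Y_l$ is a Lipschitz function of these Gaussians with constant $\sqrt{\tau m}\,e^{\tau m/\omega}$. So $\sqrt\K$ is Lipschitz with constant $2(\tau m/\omega)e^{\tau m/\omega}=O_{\Lambda,\varepsilon}(1)$. Since $\K\le2\tau d$, the Gaussian Poincar\'e inequality gives $\operatorname{Var}\K=O_{\Lambda,\varepsilon}(d)$.

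Use Lemma~\ref{lem:channel} with accuracy $\varepsilon^2/(4J)$ at every step. Then $\E(\ell-\K)_+\le\varepsilon^2d/4$, and hence $\E(\ell-\E\K)_+\le\varepsilon^2d/2$ for large $m$. Markov's inequality proves the second claim.
\end{proof}

\section{Proofs of the main results}
\label{app:main}

\subsection{The bound for all codes}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We first show that, for large $m$ and every $A$,
\begin{equation}\label{eq:allA}
\Psi(A)\le\Phi(A)+\tfrac\delta2\|A\|_\ast+\tfrac\delta4B .
\end{equation}
Write $A=A_1+A_2$, where $A_1$ holds the singular components with $s_i>\Lambda m$. Then $\Psi(A)\le\|A_1\|_\ast+\Psi(A_2)$. Integrating Lemma~\ref{lem:potential}(i) with $p=m+1$ gives
\[
\Phi(A)-\Phi(A_2)\ge\sum_{s_i>\Lambda m}\bigl(s_i-p\log(1+s_i/p)\bigr)\ge(1-\delta/2)\|A_1\|_\ast,
\]
provided $\Lambda$ is large in terms of $\delta$. Applying \eqref{eq:BG} to $A_2$, with $\varepsilon d=\delta B/4$, proves \eqref{eq:allA}.

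Let $\theta$ solve $R(\theta G)=B$. Lemma~\ref{lem:ray} gives $\theta\V_b(G)=B+\Phi(\theta G)$ and $\theta\|G\|_\ast\ge B$. The function $D\mapsto\E e^{\theta\ip{OG}D}$ is convex, and the spectral unit ball is the convex hull of the isometries. So this function is at most $e^{\Psi(\theta G)}$ on that ball.

Fix the shared randomness and scale each nonzero codeword to have spectral norm one. Markov's inequality and a union bound over at most $e^B$ codewords bound the failure probability by
\begin{equation}\label{eq:union}
\exp\bigl(B+\Psi(\theta G)-\theta\V_b(G)-\delta\theta\|G\|_\ast\bigr)
\le\exp\bigl(\tfrac\delta4B-\tfrac\delta2\theta\|G\|_\ast\bigr)\le e^{-\delta B/4}.
\end{equation}
This is the stated bound.
\end{proof}

\subsection{The fixed-length code}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Feasibility and the length limit hold by construction. Assume $G\ne0$. Since $\|G'\|_\op\le\|G\|_\ast/(k+1)\le\|G\|_\ast/(\rho n)$, we have $\|\theta G'\|_\op\le\Lambda m$ with $\Lambda=1/(\rho\delta_0)$. Run \textsc{Steer} with the parameters of Proposition~\ref{prop:core} for this $\Lambda$ and $\varepsilon=\delta_0\min\{1,b\}/8$. Note that $\varepsilon d\le\delta_0B/4$.

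\emph{Length.} The absolute entries of $U$ sum to at most $k\sqrt m$, and the same holds for $V$. Sending both takes at most $8mk/\delta_0\le\delta_0bd/4$ bits. With probability at least $1-\varepsilon$, \textsc{Steer} uses at most $(1-3\delta_0/4)bd$ bits. For large $m$, the message therefore overflows with probability at most $\varepsilon$. Replacing $D$ by zero on that event changes $\E\ip GD$ by at most $\varepsilon\|G\|_\ast$. Below, $D$ denotes the output before this replacement.

\emph{The steered part.} If $\theta=d/(\delta_0\|G\|_\ast)$, then Lemma~\ref{lem:potential}(i) gives
\[
\ip{G'}{\nabla\Phi(\theta G')}\ge\|G'\|_\ast-2d/\theta\ge\V_b(G')-2\delta_0\|G\|_\ast .
\]
Otherwise $R(\theta G')=(1-\delta_0)B$. Then $\theta\|G\|_\ast\ge B/2$, and \eqref{eq:dual} with $\Phi\ge0$ gives
\[
\ip{G'}{\nabla\Phi(\theta G')}=\V_{(1-\delta_0)b}(G')\ge(1-\delta_0)\V_b(G').
\]
In both cases $\varepsilon d/\theta\le\delta_0\|G\|_\ast$. Proposition~\ref{prop:core} therefore yields
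\begin{equation}\label{eq:rest}
\E\ip{G'}{D'}\ge\V_b(G')-3\delta_0\|G\|_\ast .
\end{equation}

\emph{The combined matrix.} Put $D^\circ=UV^\top+(I-UU^\top)D'(I-VV^\top)$. Then $\|D^\circ\|_\op\le1$ and
\[
\ip G{D^\circ}=\|G-G'\|_\ast+\ip{G'}{D'} .
\]
Since $\|\nabla\Phi\|_\op\le1$, formula \eqref{eq:dual} gives $\V_b(G)\le\|G-G'\|_\ast+\V_b(G')$. This also holds when $G'=0$. So $\E\ip G{D^\circ}\ge\V_b(G)-3\delta_0\|G\|_\ast$.

Let $e=\|\hat U-U\|_\op+\|\hat V-V\|_\op$. A matrix with at most $m$ rows and columns, whose entries are independent, centered, and bounded by $a$, has expected spectral norm at most $Ca\sqrt m$ \cite[Section 4.4]{vershynin}. Hence $\E e\le C\delta_0$. If $e\le1$, the decoder's matrix is within $Ce$ of $D^\circ$ before clipping, and clipping at most doubles this distance. If $e>1$, then $\|D-D^\circ\|_\op\le2\le2e$. Thus $\E\|D-D^\circ\|_\op\le C\delta_0$. The total loss is at most $C\delta_0\|G\|_\ast$, and we choose $\delta_0=\delta/C$.

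\emph{Cost.} Each of the $J$ steps evaluates \eqref{eq:grad} twice and calls Lemma~\ref{lem:channel} once, with $\|\mu_l\|_\F^2\le4hn\le4d$. The other lines need two SVDs, the equation for $\theta$, and $O(mn^2)$ operations.
\end{proof}

\subsection{Worst-case constants}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
(a) Write $G=Q(G^\top G)^{1/2}$ with $Q$ an isometry. Run Algorithm~\ref{alg:code} on $Q$ with $k=0$. The bound $\|Q\|_\op\le\|Q\|_\ast/(\rho n)$ already holds, so the preceding proof applies. In particular, \eqref{eq:rest} gives $\E\ip Q{D'}\ge(\kappa-3\delta_0)n$.

Let $O$ be any $n\times n$ orthogonal matrix, and put $O_1=QOQ^\top+I-QQ^\top$. The map $X\mapsto O_1XO^\top$ fixes $Q$, commutes with $\nabla F_p$, and preserves the standard Gaussian law. It therefore preserves the law of $D'$. It follows that $\E[Q^\top D']$ commutes with every $O$, so it is a multiple of $I_n$. Hence $\E\ip G{D'}\ge(\kappa-3\delta_0)\|G\|_\ast$. Overflow costs at most $\delta_0\|G\|_\ast$, and we take $\delta_0=\delta/4$. The bound on the decrease follows from
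\begin{equation}\label{eq:descent}
f(W-\eta D)\le f(W)-\eta\ip{\nabla f(W)}D+L_\ast\eta^2/2\qquad(\|D\|_\op\le1).
\end{equation}

(b) Let $Q$ be a uniformly random isometry, and put
\[
f(W)=\frac1n\ip QW+\frac{L_\ast}{2n}\|W\|_\F^2 .
\]
This function is $L_\ast$-smooth and has $\|\nabla f(0)\|_\ast=1$. For a nonzero codeword $D$, let $\bar D=\sqrt n\,D/\|D\|_\F$. Optimizing over the length of $D$ gives
\[
f(0)-f(-D)\le\frac{(\ip Q{\bar D}/n)_+^2}{2L_\ast}\le\frac1{2L_\ast}.
\]
Let $\theta$ solve $R(\theta Q)=B$; it does not depend on $Q$. The squared singular values of $\bar D$ average to one, so Lemma~\ref{lem:potential}(ii) gives $\Phi(\theta\bar D)\le\Phi(\theta Q)$. Also, $\|\bar D\|_\ast\le n$. By \eqref{eq:allA},
\[
\log\E e^{\theta\ip Q{\bar D}}=\Psi(\theta\bar D)\le\Phi(\theta Q)+\tfrac\delta2\theta n+\tfrac\delta4B .
\]
As in \eqref{eq:union}, with probability at least $1-e^{-\delta B/4}$, all codewords satisfy $\ip Q{\bar D}\le(\kappa+\delta)n$. Apply this with $\delta/4$ in place of $\delta$. For large $m$, the expected decrease, averaged over $Q$, is at most $(\kappa^2+\delta)/(2L_\ast)$. Some $Q$ therefore satisfies this bound.

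(c) Let $p=m+1$ and $\alpha=n/p$. For $A=\theta Q$, put $\zeta=2z_1/p$ and $\chi=2c/p$. Then $1-\alpha\le\chi\le1\le\zeta$. Equations \eqref{eq:level}, \eqref{eq:grad}, and \eqref{eq:R} become
\begin{equation}\label{eq:flat}
\begin{gathered}
\chi\Bigl(1-\frac\alpha\zeta\Bigr)=1-\alpha,\qquad
\kappa=\sqrt{\zeta^2-\chi^2}\,\Bigl(\frac{\alpha}{2\zeta^2}+\frac{1-\alpha/\zeta}{\zeta+\chi}\Bigr),\\
\frac mp\,b\log2=\frac\alpha4\log\zeta+\frac{1-\alpha}2\log\frac{\zeta+\chi}2
+\frac{(1-\alpha)^2}{4\alpha}\log\chi+\frac{1-\chi^2}{8\alpha}.
\end{gathered}
\end{equation}
The last two terms sum to at least $-1/4$. So $\zeta$ is bounded in terms of $b$, and we may pass to limit points of $(\zeta,\chi)$.

If $\alpha\to0$, then $1-\chi\le\alpha$, and those two terms sum to $O(\alpha)$. In the limit, $(\zeta+1)/2=4^b$ and $\kappa^2=(\zeta-1)/(\zeta+1)=1-4^{-b}$.

If $\alpha\to1$, every limit point satisfies
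\[
\chi(1-1/\zeta)=0,\qquad b\log2=\tfrac14\log\zeta+\tfrac18(1-\chi^2).
\]
For $b\log2\le1/8$, this forces $\zeta=1$, so $\kappa=\frac12\sqrt{1-\chi^2}=\sqrt{2b\log2}$. For $b\log2>1/8$, it forces $\chi=0$ and $\zeta=16^b/\sqrt e$, so $\kappa=1-1/(2\zeta)$.
\end{proof}

\subsection{Stationarity}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
We follow the momentum-tracking argument of \cite{mishra}. Write $\nabla_t=\nabla f(W_t)$ and $E_t^{(i)}=M^{(i)}_{t+1}-\nabla_t$. Apply Theorem~\ref{thm:minimax}(a) conditionally on each momentum. Feasibility and the triangle inequality give
\[
\E\ip{\nabla_t}{D_t}\ge(\kappa-\delta)\E\|\nabla_t\|_\ast-\frac2M\sum_i\E\|E_t^{(i)}\|_\ast .
\]
Unrolling the momentum gives
\[
E_t^{(i)}=-\beta^{t+1}\nabla_0+\sum_{s=1}^t\beta^{t-s+1}(\nabla_{s-1}-\nabla_s)
+(1-\beta)\sum_{s=0}^t\beta^{t-s}(G_s^{(i)}-\nabla_s).
\]
Consecutive gradients differ by at most $L_\ast\eta$ in nuclear norm. The last term is a sum of martingale differences, with expected squared Frobenius norm at most $(1-\beta)\sigma^2$. Hence
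\[
\E\|E_t^{(i)}\|_\ast\le\beta^{t+1}\|\nabla_0\|_\ast+\frac{\beta L_\ast\eta}{1-\beta}+\sigma\sqrt{n(1-\beta)} .
\]
Substitute these bounds into \eqref{eq:descent}, sum over $t<T$, and divide by $(\kappa-\delta)\eta T$.
\end{proof}

\end{document}
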